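# Coresets and $k$-Means in High Dimension Against an Adaptive Adversary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coreset is a small weighted point set that has nearly the same clustering cost as a larger one. We study how to maintain a coreset in $\mathbb R^d$ when points are inserted and deleted by an adversary who sees the algorithm's entire memory. Earlier algorithms either assumed that updates are independent of their random choices or spent $\Omega(k)$ time per update. We maintain an $\epsilon$-coreset for $(k,z)$-clustering of size $\widetilde O(k\epsilon^{-z-2})$ in worst-case update time $\widetilde O(d+\epsilon^{-z})$, and the same time suffices with capacity constraints. Against the same adversary, we also maintain $k$ centers that are a $\mathrm{poly}(1/\rho)$-approximation for $k$-means or $k$-median in amortized time $\widetilde O(dk^{\rho})$. The previous adaptive bound without a factor $k$ was exponential in $d$.

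## 1 Introduction

The datasets used in machine learning are large, and they seldom stay fixed. Records arrive and leave, often in response to the model that was last published. A summary of such data should be cheap to update, and it should remain correct when the updates depend on the summary itself.

For clustering, the standard summary is a coreset. Fix a constant $z\ge1$. For a point set $P\subset\mathbb R^d$ with weights $w$ and a center set $C$, let
$$\mathrm{cost}(P,C)=\sum_{x\in P}w(x)\,d(x,C)^z,\qquad d(x,C)=\min_{c\in C}\|x-c\|_2 .$$
Let $\mathrm{OPT}_k(P)$ be the minimum over $|C|\le k$. The cases $z=1,2$ are $k$-median and $k$-means.

**Definition 1.1 ($\epsilon$-coreset).** A weighted subset $D\subseteq P$ is an *$\epsilon$-coreset* if $\mathrm{cost}(D,C)\in(1\pm\epsilon)\,\mathrm{cost}(P,C)$ whenever $|C|\le k$.

For loads $\lambda\in\mathbb R_{\ge0}^k$ summing to the total weight, let $\mathrm{cost}(P,C,\lambda)$ be the cost of the cheapest fractional assignment that sends weight $\lambda_j$ to $c_j$. A *capacitated $\epsilon$-coreset* has the same total weight as $P$ and preserves this quantity within $1\pm\epsilon$ for all $C$ and $\lambda$.

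Deng, Song, Wang and Yang [DSWY22] built coresets in time $\widetilde O(nd+nk)$ by estimating distances from a stored random sketch. They asked whether the factor $k$ is necessary and whether the method can be made to work online. Both questions have since been answered for inputs that are fixed in advance [DSS24, DHS24].

An adversary who reacts to the algorithm creates two further difficulties. It can insert distant points that have nearly the same sketch, and it can delete sampled points until the sample is biased. This leads to the following question.

> *Can the factor $k$ be avoided in high dimension when each update may depend on everything the algorithm has done?*

We show that it can.

### 1.1 Related Works

Static coresets of size $\widetilde O(k\epsilon^{-z-2})$ are due to [CLSS22]. This size is optimal up to logarithms when $k=\Omega(\epsilon^{-z-2})$ [HLW24]. Draganov, Saulpic and Schwiegelshohn [DSS24] construct coresets in time $\widetilde O(nd)$.

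Merge-and-reduce [HM04, HK20] can be run with fresh randomness at every update, but it then recomputes whole coresets. Dupré la Tour, Henzinger and Saulpic [DHS24] remove the factor $k$ against an oblivious adversary.

For maintaining $k$ centers against an adaptive adversary, [BCF25, Fan26] obtain a constant approximation with $\widetilde O(k)$ distance evaluations per update. Bhattacharya, Costa, Farokhnejad, Jiang, Jin and Lou [BCF+25] reach $\widetilde O(\mathrm{poly}(d)\,k^\rho)$ time against an oblivious adversary. Their adaptive version needs $2^{O(\rho d)}\widetilde O(n^\rho)$ time. They single out adaptivity in high dimension as a major challenge, and they leave open whether [DHS24] has a robust replacement.

| Reference | Maintains | Adversary | Update time |
|---|---|---|---|
| [HK20] with [DSS24] | $\epsilon$-coreset | adaptive | $kd$ |
| [DHS24] | $\epsilon$-coreset | oblivious | $d$ |
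| **Theorem 1.2** | $\epsilon$-coreset, also capacitated | adaptive | $d$, worst case |
| [BCF25, Fan26] | $k$ centers, ratio $O(1)$ | adaptive | $kd$ |
| [BCF+25] | $k$ centers, ratio $\mathrm{poly}(1/\rho)$ | oblivious | $\mathrm{poly}(d)\,k^\rho$ |
| [BCF+25] | $k$ centers, ratio $\mathrm{poly}(1/\rho)$ | adaptive | $2^{O(\rho d)}n^\rho$ |
| **Theorem 1.3** | $k$ centers, ratio $\mathrm{poly}(1/\rho)$ | adaptive | $dk^\rho$ |

*Table 1. Here $\epsilon$ and $\rho$ are constants, and logarithmic factors are omitted.*

### 1.2 Our Contribution

Both theorems concern $n$ updates in $[\Delta]^d$, chosen by an adversary who sees the whole memory and all past random bits. With probability $1-\delta$, their guarantees hold after every update.

**Theorem 1.2 (Coreset).** For every constant $z\ge1$, an $\epsilon$-coreset of size $\widetilde O(k\epsilon^{-z-2})$ can be maintained explicitly. The worst-case time is $\widetilde O(d+\epsilon^{-z})$ per insertion and $\widetilde O(\epsilon^{-z})$ per deletion. The same times suffice for a capacitated $\epsilon$-coreset of size $\widetilde O(k\epsilon^{-2z-2})$.

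For constant $\epsilon$, this is within logarithmic factors of the time needed to read a point. Running one copy for each power of two serves all values of $k$ at once.

**Theorem 1.3 (Centers).** For $z\in\{1,2\}$ and every constant $\rho\in(0,1/2)$, a $\mathrm{poly}(1/\rho)$-approximate set of at most $k$ centers can be maintained explicitly in amortized time $\widetilde O(dk^\rho)$.

This matches the ratio and time of the oblivious algorithm of [BCF+25]. It does not match their polylogarithmic number of center changes.

Our algorithms retain a random choice only when its guarantee holds for *all* future inputs. Every other choice is redrawn before the adversary has had enough updates to exploit it.

Several ingredients come from earlier work.

- The layers follow successive sampling [MP04] and its dynamic form [BCLP23]. Background rebuilding of such layers appears in [GS26, Fan26].
- Proactive resampling was used for graph sparsifiers in [BBG+22].
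- The sampling analysis uses terminal embeddings as in [HV20], chaining as in [CLSS22], and transportation duality as in [PSSW26].
- Section 4 draws on the slack hierarchy of [BCG+24], the restricted removal of [BCF+25], and the stability arguments of [FLNS21, BCF25].

## 2 Distance Estimation Data Structure

### 2.1 Formulation

The multiset $P\subset[\Delta]^d$ starts empty, and $P_t$ is its value after $t$ updates. A deletion names a previously inserted point by its identifier. We assume $k\le n$ and $\epsilon,\delta\in(0,0.1)$, and we use a real RAM with the floor function.

Let $\Lambda=\log(nd\Delta/(\epsilon\delta))$. The notation $\widetilde O$ hides powers of $\Lambda$. An event holds *w.h.p.* if, conditioned on the entire past, it fails with probability at most $2^{-C\Lambda}$ for a sufficiently large constant $C$. We use only $2^{O(\Lambda)}$ such events, so a union bound covers all of them.

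We write $X\lesssim Y$ for $X\le(1/\rho)^{O(1)}Y$. The notations $O_\rho$ and $\widetilde O$ may hide any function of $\rho$.

### 2.2 Hashing and Nearest Neighbors

Each point is encoded once, by a map that is accurate for every vector. Later comparisons read a few freshly chosen coordinates of the encoding.

**Lemma 2.1 (Hashing).** After $\widetilde O(d)$ preprocessing, the following holds with probability $1-\delta/2$. Any point can be encoded in time $\widetilde O(d)$. For every $\omega>0$ there is a distribution $\mathcal H_\omega$ of functions that can be sampled, and evaluated on encoded points, in time $O(1)$. For all $x,y\in\mathbb R^d$,
$$\Pr_{f\sim\mathcal H_\omega}[f(x)\ne f(y)]\le\|x-y\|/\omega,$$
and this probability is at least $1/2$ when $\|x-y\|\ge\omega$.

We condition on this event from now on.

**Lemma 2.2 (Nearest neighbors).** For some $a=O(1/\rho)$, a set of at most $N$ grid points can support adaptive insertions, deletions and $a$-approximate nearest neighbor (ANN) queries at grid points. Each operation takes amortized time $\widetilde O(dN^\rho)$ and is correct w.h.p.

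Let $X$ be a set of at most $N$ grid points with integer weights in $[1,n]$, where locations may repeat. For $c\in X$, let $\mathrm{sep}(c)=d(c,X\setminus\{c\})$. The *key* of $c$ is $\kappa(c)=w(c)\,\mathrm{sep}(c)^z$.

**Lemma 2.3 (Cheapest points).** With the same update time, we can support an operation $\mathrm{Cheapest}(g)$ for $g<|X|$, in amortized time $\widetilde O(gdN^\rho)$. It returns $g$ points and a threshold $\theta$. The returned points have keys $\lesssim\theta$, and all other points have keys at least $\theta$.

The proofs are in Appendix B.

## 3 Coreset Generation

### 3.1 Layers

The following static routine covers most of a set and certifies that its radius is not much too large.

**Lemma 3.1 (Cover).** Given a set $U$ of at most $q$ encoded points, $\mathrm{Cover}(U,q)$ runs in time $\widetilde O(q)$. It returns at most $k$ disjoint buckets, a *leftover* of at most $q/4$ points, and a number $R\in\{0\}\cup[1,\sqrt d\Delta]$. W.h.p.:

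1. Every bucket has diameter at most $R$.
2. If $R>0$ and $|C|\le k$, then at least $q/16$ points of $U$ satisfy $d(x,C)\ge R/O(\Lambda)$.

Let $m$ be the least power of two above $256k\Lambda^4\epsilon^{-z-2}$. For capacities, use $\epsilon^{-2z-2}$ in place of $\epsilon^{-z-2}$. There is one *level* for each $q=m,2m,4m,\dots$, up to the first $q\ge n$.

Level $q$ has period $\tau=q/64$. For each multiple $p\ge 0$ of $\tau$ it has a *layer* $(q,p)$. This layer is *active* at times $p\le t<p+\tau$, and its *snapshot time* is $p-\tau$. Its *parent* is the layer of level $2q$ that is active at time $p$.

The input $U$ of a top layer is $P_{p-\tau}$. The input of any other layer consists of the points of $P_{p-\tau}$ that are in its parent's leftover or were inserted after its parent's snapshot. Inputs with snapshot time at most $0$ are empty.

### 3.2 Sampling

Let $\sigma$ be the largest power of two not exceeding $\epsilon^zm/256$.

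**Algorithm 1 (Life of the layer $(q,p)$).**

1. During the first $\tau/2$ steps after the snapshot, form $U$ and run $\mathrm{Cover}(U,q)$. Split the buckets into at most $2m$ *groups*, each of size at most $W=q/m$.
2. During the next $\tau/4$ steps, scan the groups and remove deleted points. From the start of this phase, also apply each new deletion immediately.
3. From then until time $p+\tau$, cycle through the $2m$ group slots, visiting $2m/\sigma$ slots after each update. Each visited nonempty group draws a uniformly random member as its *representative*. A deleted representative is replaced by an arbitrary member.

The *rest* consists of the live points that are in the leftover of the active bottom layer or were inserted after its snapshot. The coreset $D_t$ contains the rest with unit weights. It also contains the representative of each nonempty group of each active layer, weighted by the group's current size.

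### 3.3 Correctness and Running Time

**Theorem 3.2 (Size and running time).** The set $D_t$ has size $O(m\Lambda)$ and total weight $|P_t|$. Apart from encoding an inserted point, each update takes worst-case time $\widetilde O(\epsilon^{-z})$. The amortized number of changes to $D_t$ is $\widetilde O(\epsilon^{-z})$.

**Theorem 3.3 (Correctness).** W.h.p., $D_t$ is an $O(\epsilon\Lambda^{z+1})$-coreset of $P_t$. With the larger value of $m$, it is a capacitated $O(\epsilon\Lambda^{z+1})$-coreset.

The proofs are in Appendix C. Dividing $\epsilon$ by $\Theta(\Lambda^{z+1})$ gives Theorem 1.2.

## 4 Center Set Construction

Maintain a $0.05$-coreset $D$ by Theorem 1.2, and merge its points at equal locations. It has at most $N=\widetilde O(k)$ points. An *edit* inserts or deletes one weighted point of $D$. Each update of $P$ causes $\widetilde O(1)$ edits, amortized. It therefore suffices to cluster $D$. In this section time counts edits, and $\mathrm{OPT}_k$ means $\mathrm{OPT}_k(D)$.

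We first maintain a coarse partition, whose ratio is a large constant. We then use it to choose better centers, so that its ratio enters only the running time.

### 4.1 A Coarse Partition

**Lemma 4.1 (Reduce).** Let $X$ be stored as in Lemma 2.3, and let $1\le e<|X|$. In amortized time $\widetilde O(edN^\rho)$ we can merge exactly $e$ points into remaining points. The cost of the merges, $\sum w(x)\|x-\mathrm{target}(x)\|^z$, is $\lesssim\mathrm{OPT}_{|X|-e}(X)$.

Let $J=\lceil1/\rho\rceil$, $b=\lceil N^{1/J}\rceil$ and $k_j=k+b^j-1$. We keep a forest whose levels are $X_J=D,X_{J-1},\dots,X_0$. Each node has a location and carries the total weight of its leaves.

An inserted point receives a new path of copies through all levels. A deleted point's weight is subtracted from its ancestors, and nodes of weight zero disappear.

Whenever $b^j$ divides the time, we rebuild $X_j$, handling larger $j$ first. A rebuild resets $X_j$ to a copy of $X_{j+1}$. If it has more than $k_j$ nodes, Lemma 4.1 then reduces it to exactly $k_j$.

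The leaves below a root form a *cluster*. Whenever a cluster changes, we draw $\Theta(\Lambda)$ of its points by weight. Its *center* $c$ is the sampled point that minimizes the radius $r_c$ needed to cover 70% of the sample.

Write $Q_c$ for the cluster, $w_c$ for its weight, and $c(x)$ for the center of the cluster containing $x$. Let $S$ be the set of centers, with weights $w_c$.

**Lemma 4.2 (Coarse partition).** These objects can be maintained in amortized time $\widetilde O(dN^{2\rho})$. W.h.p. they have the following properties.

1. The ball $B(c,r_c)$ contains weight at least $0.6w_c$ of $Q_c$. No ball of radius less than $r_c/2$ contains weight $0.8w_c$ of $Q_c$.
2. There are numbers $u(x)\ge\max\{\|x-c(x)\|,r_{c(x)}\}^z$ such that $\Gamma:=\sum_x w(x)u(x)=O_\rho(\mathrm{OPT}_k)$. The value $\Gamma$ is maintained.
3. If $\Gamma>0$, then $|S|=k$, and we can sample from $\pi(x)=w(x)u(x)/\Gamma$ in time $\widetilde O(1)$.

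### 4.2 Refinement in Epochs

Let $B_1=O_\rho(1)$ and $B_2=\mathrm{poly}(1/\rho)$ be sufficiently large integers. An epoch starts by computing an integer $\ell$ and a set $Y$ of at most $k-\ell$ centers. During the next $\ell$ edits, each inserted point is added to $Y$. The edit after those starts a new epoch.

**Algorithm 2 (Start of an epoch).** If $\Gamma=0$, return $Y=S$ and $\ell=0$. Otherwise proceed as follows.

1. Try $g=1,2,4,\dots$ until $g\ge k$ or $\mathrm{Cheapest}(g)$ on $S$ returns $\theta>\Gamma/g$. Set $h=\min\{g,k\}$, $\ell=\lfloor h/B_1\rfloor$ and $h'=B_2h$.
2. If $5h'\ge k$, let $A=S$. Otherwise let $A$ be the output of $\mathrm{Cheapest}(5h')$. For each of $\widetilde O(h)$ draws $x\sim\pi$, add to $A$ both $c(x)$ and an ANN of $x$ in $S$. Let $F=S\setminus A$.
3. Form a weighted sample $Z$ in two parts. The first has $M=\widetilde O(|A|)$ draws $x\sim\pi$, each of weight $w(x)/(M\pi(x))$. The second has, for each $c\in A$, $\Theta(\Lambda)$ draws from $Q_c$ by weight, which share the weight $w_c$ equally.
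4. Let $F_0$ contain an ANN in $F$ of each point of $Z$, with $F_0=\emptyset$ if $F=\emptyset$. Run the static algorithm of Fact A.3 on $Z\cup F_0$ with $k-\ell-|F|+|F_0|$ centers. Give $F_0$ weights large enough to force its selection.
5. Perform steps 3 and 4 independently $\Theta(\Lambda)$ times. Keep the output with the smallest cost on its own sample, estimated by ANN queries. Let $Y$ be its union with $F$.

### 4.3 Correctness and Running Time

**Theorem 4.3.** W.h.p., Algorithm 2 returns $|Y|\le k-\ell$ with $\mathrm{cost}(D,Y)\lesssim\mathrm{OPT}_{k+\ell}$. It runs in amortized time $\widetilde O((\ell+1)dN^\rho)$.

Appendix D proves this theorem and derives Theorem 1.3.

## 5 Conclusion

Even an adversary with full knowledge of the algorithm's state cannot force a factor $k$ into the update time of Euclidean coresets. Nor can it force such a factor for constant-approximate $k$-means.

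We do not know whether the additive $\epsilon^{-z}$ in Theorem 1.2 is necessary. Theorem 1.3 is amortized, and it bounds the number of center changes per update only by $\widetilde O(k^\rho)$. Obtaining worst-case time and polylogarithmically many changes there is left open.

# Appendix

**Roadmap.** Appendix A states the three results that we import. Appendices B, C and D contain the proofs for Sections 2, 3 and 4, respectively.

## A Preliminaries

**Fact A.1 ([CN22]).** Let $d$ be a power of two and $H$ the $\pm1$ Hadamard matrix. Let $G_1,\dots,G_r$ be diagonal matrices with independent $N(0,1)$ entries, and put $Ev=(HG_1v,\dots,HG_rv)$. Let $\varphi$ be $1$-Lipschitz and $r\ge C\eta^{-2}\log^5(d/\eta)\log(1/\delta)$. With probability $1-\delta$, for every unit vector $v$, the average of $\varphi$ over the coordinates of $Ev$ is within $\eta$ of $\mathbb E\,\varphi(N(0,1))$.

**Fact A.2 ([NN19]).** For a set $V\subset\mathbb R^d$ of at most $n$ points and $\alpha\in(0,1)$, there is a map $f:\mathbb R^d\to\mathbb R^{O(\alpha^{-2}\log n)}$ such that
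$$\|x-c\|\le\|f(x)-f(c)\|\le(1+\alpha)\|x-c\|\qquad\text{for all }x\in V,\ c\in\mathbb R^d.$$

**Fact A.3 ([DS24, JJLL26]).** For $z\in\{1,2\}$ and any number of centers, a $\mathrm{poly}(1/\rho)$-approximate clustering of $N$ points can be computed with constant probability in time $\widetilde O(dN^{1+\rho})$.

As in [BCF+25], we apply Fact A.3 to points with polynomially bounded weights. It is needed only for Theorem 1.3.

We may assume that it succeeds w.h.p. and selects centers among its input points. To arrange this, round each center to the grid and move it to an ANN in the input. Then take the best of $O(\Lambda)$ runs, estimating costs by ANN queries. These steps lose a factor $\mathrm{poly}(a)$.

## B Data Structures

**Proof of Lemma 2.1.** Pad $d$ to a power of two and encode $x$ as $Ex$. Apply Fact A.1 with $\eta=0.1$ to $|s|$ and to $\min\{|s|,1\}$. Their Gaussian means are below $0.8$ and above $0.6$, respectively. So for every unit vector $v$ and a uniform coordinate $i$,
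$$\mathbb E_i|(Ev)_i|\le1,\qquad \mathbb E_i\min\{|(Ev)_i|,1\}\ge1/2 .$$
Let $f(x)=\lfloor (Ex)_i/\omega+s\rfloor$, with $s$ uniform in $[0,1)$. It separates $x$ and $y$ with probability $\mathbb E_i\min\{1,|(E(x-y))_i|/\omega\}$. Both bounds follow. ∎

**Proof of Lemma 2.2.** We use locality-sensitive hashing [IM98], with enough tables for a union bound over all queries as in [KOR98].

First fix a set $V$ with $|V|\le N$ and a radius $r$, and let $\omega=4r/\rho$. A table hashes $V$ by $\lceil\log_2N\rceil$ independent functions from $\mathcal H_\omega$.

Fix a grid query $y$ and a point $x\in V$ with $\|x-y\|\le r$. They collide with probability at least $p=(2N)^{-\rho/2}$. In expectation, at most one point farther than $\omega$ from $y$ collides with $y$. Call a table *good* for $(x,y)$ if $x$ collides with $y$ and at most $2/p$ such far points do. By Markov's inequality, a table is good with probability at least $p/2$.

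Build $O(d\Lambda/p)$ tables. By a Chernoff bound and a union bound over $N\Delta^d$ pairs, w.h.p. a $p/4$ fraction of them is good for every such pair. Deleting other points preserves this property.

A query examines $O(\Lambda/p)$ fresh random tables and checks at most $2/p+1$ entries in each. If a surviving point lies within $r$, the query w.h.p. finds a point within $\omega$. It takes time $\widetilde O(d/p^2)=\widetilde O(dN^\rho)$.

Use all dyadic radii, together with a dictionary for distance zero. Construction and deletion take $\widetilde O(d/p)$ time per point. For insertions, keep $O(\Lambda)$ blocks that are merged as in a binary counter, and rebuild each merged block with fresh randomness. Each block is fixed before its tables are drawn, so the analysis applies. ∎

**Proof of Lemma 2.3.** For each power of two $v$, let class $v$ contain the points with weights in $[v,2v)$. Points may be temporarily *marked*. Keep ANN structures for $X$ and for the unmarked points of each class.

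For each class $v$ and radius $r\in\{0,1,2,4,\dots\}$ with $r\le2\sqrt d\Delta$, keep a queue with the following invariant. If an unmarked point $c$ of class $v$ has another point $y$ within distance $r$, then $c$ or $y$ is in the queue. New or reweighted points enter all queues.

To run $\mathrm{Cheapest}(g)$, exhaust the queues in increasing order of $vr^z$. Process the first point $x$ of a queue as follows.

- If $x$ is unmarked, has class $v$, and has its ANN in $X\setminus\{x\}$ within $ar$, mark $x$.
- Otherwise, if its ANN among the other unmarked points of class $v$ is within $ar$, mark that point.
- Otherwise dequeue $x$. This preserves the invariant.

Stop when $g$ points are marked, and return them with $\theta=vr^z/2^z$ for the current queue. Then unmark them and put them in all queues.

The marked keys are at most $2(2a)^z\theta$. Now consider an unmarked $c$ of class $v'$, and let $r'$ be the least radius with $r'\ge\mathrm{sep}(c)$. The queue $(v',r')$ was not exhausted, so $\kappa(c)\ge v'(r'/2)^z\ge\theta$. Every step marks or dequeues a point, which gives the time bound. ∎

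## C Correctness of the Coreset

### C.1 Covering and Scheduling

**Proof of Lemma 3.1.** Let $L=\Theta(\Lambda)$. For $\omega=1,2,4,\dots$ up to $32L\sqrt d\Delta$, make $L$ trials. A trial hashes $U$ by $L$ independent functions from $\mathcal H_\omega$. It succeeds if the $k$ largest buckets miss at most $q/4$ points.

Return the first success, with $R=0$ if $\omega=1$ and $R=\min\{\omega,\sqrt d\Delta\}$ otherwise. If no trial succeeds, return $U$ as one bucket with $R=\sqrt d\Delta$.

W.h.p., no pair at distance at least $\omega$ ever collides. Since distinct grid points are at distance at least $1$, this proves part 1.

Let $\mu$ be the least radius at which $k$ balls cover all but $q/16$ points. Suppose $\omega\ge16L\mu$. Then each covered point leaves its center's bucket with probability at most $1/16$. With probability at least $1/2$, at most $q/8$ points do so, and the trial succeeds.

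Hence w.h.p. $R\le32L\mu$. If $\mu>0$, its minimality implies that every set of $k$ centers has more than $q/16$ points at distance at least $\mu$. This proves part 2. ∎

**Proof of Theorem 3.2.** The parent of $(q,p)$ is $(2q,p')$ with $p'\in\{p,p-\tau\}$. It finishes step 1 by time $p'-\tau\le p-\tau$, so its leftover is ready when needed.

The two snapshots are at most $2\tau$ apart. Thus $|U|\le q/2+2\tau\le q$. Storing each point's insertion and deletion times lets us form $U$ while updates continue.

The active layers form a parent chain, with snapshot times increasing downward. A live point enters the first of them whose snapshot is not earlier than its insertion, and it passes down until it is grouped. Therefore the active groups and the rest partition $P_t$. The rest has at most $m$ points. This gives the size and the total weight.

Each level has one active layer and one layer in preparation. Preparation spreads $\widetilde O(q)$ work over $\Theta(q)$ steps. At the bottom level this includes building the list for the rest. Resampling takes $O(m/\sigma)=O(\epsilon^{-z})$ operations per layer and step.

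Activating a layer switches a pointer. It changes $O(m)$ entries of $D_t$, once every $\tau\ge m/64$ steps. ∎

An active layer's snapshot is less than $2\tau=q/32$ updates old. So if $R>0$, at least $q/32$ of the points in Lemma 3.1(2) are still live. Summing over the active layers gives
$$\sum_{\text{layers}}qR^z\le O(\Lambda^{z+1})\,\mathrm{cost}(P_t,C)\qquad\text{for all }|C|\le k.\tag{1}$$

### C.2 Sampling Under Adaptive Updates

The rest and the layers with $R=0$ cause no error. Fix $t$ and an active layer with $R\ge1$, and condition on the history up to time $t-\sigma$. Below, $G$ denotes the contents of a nonempty group at that time, and $V$ is the union of these groups.

Since $\sigma\le\tau/4$, each group is visited exactly once in the next $\sigma$ steps. Call a group *touched* if it loses a point in these steps. At most $\sigma$ groups are touched.

If $G$ has lost no point when it is visited, let $\xi_G$ be the point drawn. Otherwise let $\xi_G$ be an auxiliary uniform sample from $G$. In both cases $\xi_G$ is uniform on $G$ given everything that preceded it. So the $\xi_G$ are independent. At time $t$, every untouched group has representative $\xi_G$.

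For $\psi:V\to\mathbb R$, define
$$\mathrm{Err}(\psi)=\sum_G\Big(|G|\,\psi(\xi_G)-\sum_{x\in G}\psi(x)\Big),\qquad \mathrm{osc}_G\,\psi=\max_G\psi-\min_G\psi .$$
Let $\mathrm{Err}_t(\psi)$ be the same sum with the actual groups and representatives at time $t$. The two sums differ only on touched groups, so
$$|\mathrm{Err}_t(\psi)-\mathrm{Err}(\psi)|\le2\sigma W\max_G\mathrm{osc}_G\,\psi\le\epsilon^zq\max_G\mathrm{osc}_G\,\psi.\tag{2}$$

Consider a fixed family of at most $e^K$ functions, with $K\ge\Lambda$. By Hoeffding's inequality, w.h.p. every member satisfies
$$|\mathrm{Err}(\psi)|\le O(\sqrt K)\Big(\sum_G|G|^2(\mathrm{osc}_G\,\psi)^2\Big)^{1/2}.\tag{3}$$

Call a center $c$ *remote* if $\|c\|>2\sqrt d\Delta/\epsilon$. For $\alpha\in[\epsilon/2,1/2]$, apply Fact A.2 to $V$ and round $f(c)$ to a grid with error at most $\alpha$. This gives a family $\mathcal V_\alpha$ of $\exp(O(\alpha^{-2}\Lambda^2))$ nonnegative functions. For every non-remote $c$, it contains a function $v_c$ with
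$$\big|v_c(x)-\|x-c\|\big|\le\alpha(\|x-c\|+1)\qquad\text{for all }x\in V.\tag{4}$$

### C.3 Proof of Theorem 3.3 Without Capacities

Let $\mathrm{cost}'$ be the cost under $C$ of the layer's grouped points at time $t$. By (1), it suffices to show that for all $C$,
$$|\mathrm{Err}_t(d(\cdot,C)^z)|\le O(\epsilon)(\mathrm{cost}'+qR^z).\tag{5}$$

**Truncation.** Let $\psi=\min\{d(\cdot,C),R/\epsilon\}^z$. The difference $d(\cdot,C)^z-\psi$ vanishes on a group unless some member is farther than $R/\epsilon$ from $C$. In that case, its oscillation is $O(\epsilon)\,d(x,C)^z$ for every member $x$. So this difference contributes $O(\epsilon)\,\mathrm{cost}'$ to (5).

Moreover, $\mathrm{osc}_G\,\psi\le z\epsilon^{1-z}R^z$. By (2), replacing $\mathrm{Err}_t(\psi)$ by $\mathrm{Err}(\psi)$ costs $O(\epsilon qR^z)$.

**Chaining.** Put $b_G=\min_G\psi+R^z$ and $B=\sum_G|G|b_G$. Then $b_G\le2(R/\epsilon)^z$ and $\max_G\psi=O(b_G)$. At most $\sigma$ points have been deleted, so
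$$B\le\mathrm{cost}'+\sigma(R/\epsilon)^z+qR^z\le\mathrm{cost}'+2qR^z.$$

For $1\le i\le i^*=\lceil\log_2(1/\epsilon)\rceil$, define $\psi_i$ as $\psi$ with each distance replaced by its approximation in $\mathcal V_{2^{-i}}$. Omit remote centers, which do not affect $\psi$. Let $\psi_0=0$. By (4) and $R\ge1$, we have $|\psi_i-\psi|=O(2^{-i}b_G)$ on $G$.

As $C$ varies, $\psi_i-\psi_{i-1}$ ranges over $\exp(O(k4^i\Lambda^2))$ functions. Hence
$$|\mathrm{Err}(\psi_i-\psi_{i-1})|\le O(\Lambda\sqrt k)\Big(\sum_G|G|^2b_G^2\Big)^{1/2}\le O(\Lambda)\sqrt{kW(R/\epsilon)^zB}\le O(\epsilon/\Lambda)\sqrt{qR^zB}.$$
The first step is (3), the second uses $|G|\le W$ and the bound on $b_G$, and the third uses $W=q/m$ and the choice of $m$.

Sum over $i\le i^*=O(\Lambda)$, and add $|\mathrm{Err}(\psi-\psi_{i^*})|=O(\epsilon B)$. This proves (5). ∎

### C.4 Proof of Theorem 3.3 With Capacities

We replace the cost $\|x-c_j\|^z$ by a cost $\gamma(x,j)$, defined as follows.

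- If $c_j$ is remote, let $\gamma(x,j)=\|c_j\|^z$.
- Otherwise, for points in the rest or in a layer with $R=0$, keep the true cost.
- Otherwise take $v=v_{c_j}\in\mathcal V_\epsilon$ for the layer of $x$, and a fixed member $x_G$ of its group $G$. Let $\gamma(x,j)=v(x)^z$ if $v(x_G)\le R/\epsilon$, and $\gamma(x,j)=v(x_G)^z$ if not.

By (4), each cost changes by $O(\epsilon)(\|x-c_j\|^z+R^z)$, and $\mathrm{osc}_G\,\gamma(\cdot,j)=O(\epsilon^{1-z}R^z)$. Since $\mathrm{cost}(P_t,C)\le\mathrm{cost}(P_t,C,\lambda)$, inequality (1) shows that the replacement changes both transportation costs by an admissible amount.

A remote center now contributes the same constant to both problems, so we may set its costs to zero. All costs then lie in $[0,T]$ with $\log T=O(\Lambda)$.

By linear programming duality, the value of either problem is
$$\max_\beta\ \sum_xw(x)\psi_\beta(x)+\sum_j\lambda_j\beta_j,\qquad\psi_\beta(x)=\min_j\{\gamma(x,j)-\beta_j\}.$$
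We may restrict to $\beta\in[0,T]^k$. Indeed, the objective is shift-invariant, and raising any $\beta_j$ to $\max_i\beta_i-T$ does not decrease it. So the two values differ by at most $\sum_{\text{layers}}\sup_\beta|\mathrm{Err}_t(\psi_\beta)|$.

In a layer with $R\ge1$, rounding $\beta$ to multiples of $\epsilon$ costs $O(\epsilon q)$. Over all $C$ and $\beta$, there remain $\exp(O(k\epsilon^{-2}\Lambda^2))$ functions, each of oscillation $O(\epsilon^{1-z}R^z)$. By (2) and (3),
$$|\mathrm{Err}_t(\psi_\beta)|\le O(\epsilon qR^z)+O\big(\epsilon^{-1}\Lambda\sqrt{km}\;W\epsilon^{1-z}R^z\big)=O(\epsilon qR^z).$$
Applying (1) completes the proof. ∎

## D Correctness of the Center Set

### D.1 Removing Cheap Points

**Lemma D.1.** Let $A,T\subseteq X$. For each $c\in A$, let $\nu(c)\in X\setminus\{c\}$ be within $a\cdot\mathrm{sep}(c)$ of $c$. Then there is a set $I\subseteq A\setminus T$ with $|I|\ge(|A|-2|T|)/3$ such that every $c\in I$ has a point of $(A\cup\nu(A))\setminus(I\cup T)$ within $2a\cdot\mathrm{sep}(c)$.

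*Proof.* Start with the candidates $A\setminus T$. For each $y\in T$, consider the candidates that point to $y$. Redirect them to the one nearest to $y$, and withdraw that one as a candidate. This at most doubles their distances.

At least $|A|-2|T|$ candidates remain. A graph of out-degree at most one is 3-colorable, so we take the largest color class. ∎

**Proof of Lemma 4.1.** If $7e\ge|X|$, let $X'=X$. Otherwise let $A=\mathrm{Cheapest}(7e)$, with threshold $\theta$. Form $X'$ from $A$ by adding, for each $c\in A$, an ANN $\nu(c)$ in $X\setminus\{c\}$ and an ANN in $X\setminus A$.

Apply Fact A.3 to $X'$, padding its output to exactly $|X'|-e$ centers. Merge each other point of $X'$ into an ANN among these centers. Since $|X'|=O(e)$, it remains to show that $\mathrm{OPT}_{|X'|-e}(X')\lesssim\mathrm{OPT}_{|X|-e}(X)$ when $7e<|X|$.

Some solution for $X$ deletes a set $E$ of $e$ points and has cost at most $2^z\mathrm{OPT}_{|X|-e}(X)$. In $X'$, first delete $E\cap A$. A deleted point keeps its target if that target lies in $A$. Otherwise it uses its ANN in $X\setminus A$, losing a factor at most $a^z$.

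Let $T$ consist of these points and their targets, so $|T|\le2e$. Lemma D.1 supplies $|E\setminus A|$ further points to delete, each at cost $\lesssim\theta$. Each point of $E\setminus A$ paid at least its key, and hence at least $\theta$. ∎

### D.2 Proof of Lemma 4.2

**Time.** A rebuild of level $j$ makes at most $2b^{j+1}$ merges. We reset a level by undoing its merges, and we propagate changes to the lower levels. This causes $O_\rho(b^{j+1})$ changes every $b^j$ edits. Lemmas 2.3 and 4.1 give the stated time. Weighted search trees on the children of each node let us sample leaves by weight.

**Part 1.** Apply Chernoff bounds to the at most $N^2$ distinct balls centered at points of the cluster. W.h.p., any such ball holding 70% of the sample holds 60% of the weight.

Also w.h.p., a fixed smallest ball holding 80% of the weight holds 70% of the sample. Any sampled point in it covers that part of the sample with twice the radius.

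**Part 2.** Let $t$ be the current time and $t_j$ the last rebuild time of level $j$. Let $\eta_j^z$ be the cost of the merges made at $t_j$. This cost can only decrease before the next rebuild.

At most $b^j-1$ points have been deleted since $t_j$. Adding them as centers shows that $\mathrm{OPT}_{k_j}(D_{t_j})\le\mathrm{OPT}_k(D_t)$. By Lemma 4.1 and Minkowski's inequality,
$$\eta_j\lesssim\mathrm{OPT}_k(D_t)^{1/z}+\sum_{i>j}\eta_i .$$
Thus $\sum_j\eta_j=O_\rho(\mathrm{OPT}_k^{1/z})$.

Let $x=x_J,\dots,x_0$ be the path from $x$ to its root, and put $c=c(x)$. Define
$$u(x)=(J+1)^z\Big(\sum_{j<J}\|x_{j+1}-x_j\|^z+(\|x_0-c\|+r_c)^z\Big).$$
It dominates both $\|x-c\|^z$ and $r_c^z$.

By Markov's inequality, the ball of radius $r=(5\,\mathrm{cost}(Q_c,x_0)/w_c)^{1/z}$ around $x_0$ holds 80% of $Q_c$. Part 1 gives $r_c\le2r$, and this ball meets $B(c,r_c)$, so $\|x_0-c\|\le3r$. Hence $\Gamma=O_\rho(\mathrm{OPT}_k)$.

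**Part 3.** The sum $\Gamma$ has one term for each edge and each root. We store these terms in a search tree. To sample from $\pi$, choose a term proportionally to its value, and then choose a leaf below it by weight.

If $\Gamma>0$, then some level $j$ made merges at $t_j$, so it had exactly $k_j$ nodes. If $j>0$, it lost at most $b^j-b^{j-1}=k_j-k_{j-1}$ nodes by time $t_{j-1}$. Level $j-1$ was therefore rebuilt with exactly $k_{j-1}$ nodes. By induction, $|S|=k_0=k$. ∎

### D.3 Stability

Consider the start of an epoch with $\Gamma>0$. Keys and separations now refer to $S$.

**Lemma D.2.** $\mathrm{OPT}_{k-\ell}\le2\,\mathrm{OPT}_{k+\ell}$.

*Proof.* Assume $\ell\ge1$. The penultimate iteration of step 1 found at least $h/2$ centers whose keys sum to $\lesssim\Gamma$. By Lemma D.1 with $T=\emptyset$, some set $S'$ of at most $k-h/6$ centers has cost $\lesssim\Gamma$.

Let $O^+$ be optimal with $k+\ell$ centers. Let $O'\subseteq O^+$ contain a nearest member of $O^+$ for each point of $S'$. Since $d(x,O')\le2d(x,S')+d(x,O^+)$, we have $\mathrm{cost}(D,O')=O_\rho(\mathrm{OPT}_k)$.

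At least $h/6\ge2\ell$ centers of $O^+$ lie outside $O'$. Delete the $2\ell$ of them whose clients are cheapest to serve by $O'$. For large $B_1$, this gives
$$\mathrm{OPT}_{k-\ell}\le\mathrm{OPT}_{k+\ell}+\frac{12\ell}{h}\,\mathrm{cost}(D,O')\le\mathrm{OPT}_{k+\ell}+\tfrac12\mathrm{OPT}_{k-\ell}.\qquad∎$$

Write $\Phi=\mathrm{OPT}_{k-\ell}$. Then $\Phi\le2\Gamma$ and $\Gamma=O_\rho(\Phi)$.

### D.4 The Fixed Centers Are Harmless

The next lemma removes the coarse ratio from the approximation guarantee.

**Lemma D.3.** W.h.p., there is a set $Y^*\supseteq F$ with $|Y^*|\le k-\ell$ and $\mathrm{cost}(D,Y^*)\lesssim\Phi$.

*Proof.* Let $O$ be optimal with $k-\ell$ centers. If $F=\emptyset$, take $Y^*=O$. Otherwise, for $c\in S$ define
$$s_c=\frac{\mathrm{sep}(c)}{10a},\qquad K_c=D\cap B(c,s_c),\qquad\Gamma_c=\sum_{x\in Q_c\cup K_c}w(x)u(x).$$
The sets $K_c$ are disjoint, so $\sum_c\Gamma_c\le2\Gamma$. For $x\in K_c$, the only possible ANN in $S$ is $c$. In particular, $\mathrm{cost}(K_c,c)\le\Gamma_c$.

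A draw in step 2 adds $c$ to $A$ with probability at least $\Gamma_c/\Gamma$. Since $\Gamma=O_\rho(\Phi)$, the $\widetilde O(h)$ draws ensure w.h.p. that
$$\Gamma_c\le\Phi/h'\qquad\text{for all }c\in F.\tag{6}$$

*Few centers are bad.* We classify the centers of $S$ as follows.

- $c$ is *tight* if $(Q_c\setminus B(c,s_c/4))\cup(K_c\setminus Q_c)$ has weight at most $w_c/10$.
- $c$ is *served* if $d(c,O)\le s_c/2$.
- $c$ is *good* if it is tight and served, and its open ball of radius $\mathrm{sep}(c)/2$ contains exactly one member of $O$. Otherwise it is *bad*.

Every point $x$ counted in the first definition has $\|x-c(x)\|\ge s_c/4$. If $c$ is tight and unserved, weight at least $0.9w_c$ in $K_c$ lies at distance at least $s_c/4$ from $O$. Therefore
$$\kappa(c)\lesssim\Gamma_c\ \text{ if $c$ is not tight},\qquad\kappa(c)\lesssim\mathrm{cost}(K_c,O)\ \text{ if $c$ is tight and unserved}.\tag{7}$$

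The keys of these two kinds of centers sum to $\lesssim\Gamma$. By step 1, all but $h$ keys exceed $\Gamma/h$. So there are $\lesssim h$ such centers.

The open balls in the third definition are disjoint, and $|O|\le|S|$. Hence the number of balls containing two or more members of $O$ is at most the number of unserved centers. For large $B_2$, at most $h'$ centers are bad.

*Moving centers of $O$.* For each served $c$ that is good or belongs to $F$, replace its nearest center $o\in O$ by $c$. Distinct $c$ replace distinct $o$. A client of $o$ outside $K_c$ at most doubles its distance. By (6), the sets $K_c$ of bad centers in $F$ cost at most $\Phi$ in total.

Now let $c$ be good. Then $o$ serves all of $K_c$ in $O$, and $w(K_c)\le1.1w_c$. Tightness and Lemma 4.2(1) give two further facts:

- weight at least $0.1w_c$ in $K_c$ is at distance at least $r_c/2$ from $o$;
- weight at least $0.5w_c$ in $K_c$ is within $r_c$ of $c$.

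The first gives $w_cr_c^z=O(\mathrm{cost}(K_c,o))$. The second then gives $w_c\|c-o\|^z=O(\mathrm{cost}(K_c,o))$. So $\mathrm{cost}(K_c,c)=O(\mathrm{cost}(K_c,o))$.

The resulting solution has cost $O(\Phi)$. It contains every good center and every served center of $F$.

*Adding the remaining fixed centers.* Add the set $F'$ of unserved centers of $F$, noting that $|F'|\le h'$. Let $\theta$ be the threshold returned in step 2. Every key in $F$ is at least $\theta$. By (6) and (7), $|F'|\theta\lesssim\Phi$.

Apply Lemma D.1 to the $5h'$ centers returned by $\mathrm{Cheapest}$, with $T$ the set of bad centers. It supplies at least $h'$ good centers in $A$, and we remove $|F'|$ of them. Each removed $c$ has a surviving good center within $2a\cdot\mathrm{sep}(c)=20a^2s_c$.

The clients of $c$ outside $K_c$ lose a factor $O(a^2)$ in distance. Its clients in $K_c$ now cost $\lesssim\kappa(c)\lesssim\theta$ in total. The final set contains $F$, has at most $k-\ell$ centers, and has cost $\lesssim\Phi$. ∎

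### D.5 Solving on the Sample

**Lemma D.4.** W.h.p., every set $Y$ with $F\subseteq Y\subseteq D$ and $1\le|Y|\le k$ satisfies
$$\mathrm{cost}(D,Y)\le O(\mathrm{cost}(Z,Y))+\Phi .$$

*Proof.* There are at most $(N+1)^{|A|}$ such sets. Fix one, and let
$$\mu=\sum_xw(x)\min\{d(x,Y)^z,\ 3^zu(x)\}.$$
The first part of $Z$ estimates $\mu$ by a sum of $M$ independent terms in $[0,3^z\Gamma/M]$. If $\mu\ge\Phi$, this sum is below $\mu/2$ with probability $\exp(-\Omega_\rho(M))$. A union bound gives $\mu\le2\,\mathrm{cost}(Z,Y)+\Phi$ for all $Y$.

It remains to consider points with $d(x,Y)^z>3^zu(x)$. For such a point and $c=c(x)$,
$$d(c,Y)\ge\tfrac23\,d(x,Y)>2r_c .$$
In particular $c\in A$. These points of $Q_c$ cost at most $w_c(1.5\,d(c,Y))^z$ in total.

W.h.p., for every $c\in A$, at least half of the draws from $Q_c$ lie in $B(c,r_c)$. This event does not depend on $Y$. Those draws contribute at least $\tfrac12w_c(d(c,Y)/2)^z$ to $\mathrm{cost}(Z,Y)$. Summing over the clusters proves the lemma. ∎

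**Proof of Theorem 4.3.** The case $\Gamma=0$ is immediate. Otherwise fix $Y^*$ from Lemma D.3. We have $\mathbb E\,\mathrm{cost}(Z,Y^*)\le2\,\mathrm{cost}(D,Y^*)$. So w.h.p. some repetition has $\mathrm{cost}(Z,Y^*)\lesssim\Phi$.

In that repetition, $(Y^*\setminus F)\cup F_0$ is feasible for step 4 and costs at most $a^z\,\mathrm{cost}(Z,Y^*)$. Distinct grid points are at distance at least $1$, so polynomially large weights force the static algorithm to select all of $F_0$. Hence $|Y|\le k-\ell$, and the chosen repetition has $\mathrm{cost}(Z,Y)\lesssim\Phi$.

Lemmas D.4 and D.2 now give $\mathrm{cost}(D,Y)\lesssim\Phi\le2\,\mathrm{OPT}_{k+\ell}$.

The algorithm makes $\widetilde O(h)$ data structure operations and solves static instances of total size $\widetilde O(h)$. Queries to $F$ are made by temporarily deleting $A$ from the ANN structure for $S$. Finally, $h=O_\rho(\ell+1)$. ∎

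**Proof of Theorem 1.3.** Let $D'$ be the coreset at most $\ell$ edits after the start of an epoch. The maintained set has at most $k$ centers. Its cost on $D'$ is at most $\mathrm{cost}(D,Y)$, because all inserted points are centers.

Adding the deleted points to an optimal solution for $D'$ shows that $\mathrm{OPT}_{k+\ell}(D)\le\mathrm{OPT}_k(D')$. By Theorem 4.3, the maintained set is a $\mathrm{poly}(1/\rho)$-approximation for $D'$. By Theorem 1.2, it is one for $P$ after every completed update.

At the start of an epoch, $Y$ differs from $S$ in $\widetilde O(\ell+1)$ centers. We can therefore update the explicit solution from a log of these differences and of the changes to $S$.

Each completed epoch has $\ell+1$ edits to pay for its start. If the final epoch has $\ell>0$, it is paid for by the more than $k$ insertions that preceded it. Together with Lemma 4.2, the amortized time is $\widetilde O(dN^{2\rho})=\widetilde O(dk^{2\rho})$. Replacing $\rho$ by $\rho/2$ completes the proof. ∎
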